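# Boundary non-crossing probabilities of Gaussian processes: rough boundaries and the third term

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous centered Gaussian process $X$, Hashorva, Mishura and Shevchenko expanded $\log \mathrm P(\forall t\ X_t+yf(t)\le u(t))$, $y\to+\infty$, into a quadratic term, a linear term and a remainder $o(y)$. We study which remainders occur when the boundary $u$ varies. Under their assumptions, if the quadratic term is non-zero and the parameter space has no isolated points, no estimate better than $o(y)$ holds for all continuous boundaries.

For the Wiener process on $[0,1]$ and a non-decreasing $C^2$ drift with $f''<0$, we find, up to asymptotic equivalence, all possible remainders $-\psi(y)$ for which $\lambda=\lim\psi(y)y^{-2/3}$ exists. A finite $\lambda$ occurs exactly when it is at least an explicit Airy constant, and we characterize the boundaries attaining this constant. If $\lambda=\infty$, then $\psi$ occurs exactly when it is equivalent to a function whose derivative is convex and tends to zero. The last criterion also holds for fractional Brownian motion with $H<1/2$, above the scale $y^{1/(1+H)}$ and for a corresponding class of drifts. Finally, we disprove a conjecture of the same authors on boundaries that vanish on the zero set of $X$.

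## 1. Introduction

Let $X$ be a continuous centered Gaussian process on a compact metric space $\mathbb T$. For a drift $f$ and a boundary $u$ put
$$P_{f,u}:=\mathrm P\big(\forall t\in\mathbb T\ \ X_t+f(t)\le u(t)\big).$$
Under conditions recalled in Section 2, Hashorva, Mishura and Shevchenko [9] proved that
$$\log P_{yf,u}=-\frac{y^2}{2}\|\tilde f\|^2+y\int u\,d\gamma-\Delta(y;u),\qquad \Delta(y;u)=o(y),\quad y\to+\infty. \tag{1.1}$$
Here $\tilde f$ is the majorant of $f$ of least norm in the reproducing kernel Hilbert space (RKHS) of $X$, and $\gamma$ is the measure that the covariance operator maps to $\tilde f$. No smoothness of $u$ is required. Our subject is the remainder $\Delta$.

The sharper results known to us require a regular boundary. For the Wiener process with piecewise linear data there are exact asymptotics [7]. For the Brownian pillow, [8, Proposition 3.3] bounds the remainder by $O(y^{2/3}\log^3y)$ when $u$ is well approximated by elements of the RKHS. High minima correspond to constant $f$ and $u$. There the correction has order $y^{2/3}$ for a class of Gaussian Markov processes [18], and order $y^{1/(1+H)}$ for fractional Brownian motion with $H<1/2$ [3, Proposition 2.2]. For random walks above a concave $C^2$ floor the order of the correction is found in [17]. For smooth data the coefficient of $y^{2/3}$ comes from the Airy function. This goes back to Groeneboom [6], see also [5, 15], and we claim no novelty for it.

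We fix the process and the drift and ask which functions occur as $\Delta$. Our answer is most complete for the Wiener process on $[0,1]$. Let $f\in C^2[0,1]$ with $f(0)=0$, $f''<0$ and $f'(1)\ge0$. Put
$$\kappa=2^{-1/3}|a_1|=1.8557\ldots,\qquad J=\int_0^1|f''(t)|^{2/3}dt,$$
where $a_1$ is the largest zero of the Airy function. Denote by $\mathcal C$ the class of functions $\psi\in C^1[0,\infty)$ such that $\psi(0)=0$, and $\psi'$ is *convex* and tends to zero at infinity.

Suppose that $\lambda=\lim\psi(y)y^{-2/3}$ exists in $[0,\infty]$. Theorem 3.5 shows that $\Delta(y;u)\sim\psi(y)$ for some continuous $u$ with $u(0)>0$ if and only if
$$\kappa J\le\lambda<\infty,\qquad\text{or}\qquad \lambda=\infty\ \text{ and $\psi$ is equivalent to a function in }\mathcal C. \tag{1.2}$$
Thus $y/\log y$ occurs, and so does $cy^p$ for all $c>0$ and $2/3<p<1$. On the other hand, some concave functions of order $y^p$ never occur.

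Three results lead to (1.2).

- Above the small ball scale, the class $\mathcal C$ describes the remainders whenever the RKHS is stable under contractions, $f=\tilde f$, and a further condition on $f$ holds (Theorem 2.3). This covers fractional Brownian motion with $H\le1/2$.
- No boundary gives a coefficient of $y^{2/3}$ below $\kappa J$. This coefficient is attained if and only if the large deviation rate function has remainder $o(y^{2/3})$ (Theorem 3.2). That holds for boundaries with modulus of continuity $o(\sqrt r)$, and fails for some boundaries with arbitrarily small $\frac12$-Hölder seminorm.
- Every larger coefficient is attained by a suitably scaled typical Brownian path (Theorem 3.4).

Section 2 treats general processes. It also shows that $o(y)$ is optimal in (1.1) when $\gamma\neq0$ and $\mathbb T$ has no isolated points, and it gives a counterexample to a conjecture from [9]. Section 3 deals with fractional Brownian motion and the Wiener process. Three lemmas are deferred to Appendix A.

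## 2. Main results

Let $\mathbb T_0=\{t:X_t=0\text{ a.s.}\}$ and $\mathbb T_1=\mathbb T\setminus\mathbb T_0$. The RKHS of $X$ is $\mathbb H$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $\langle x,\mu\rangle=\int x\,d\mu$ and $\mathcal R\mu(t)=\int\mathrm E[X_tX_s]\,\mu(ds)$, so that $(h,\mathcal R\mu)=\langle h,\mu\rangle$ for $h\in\mathbb H$. Inequalities between functions are pointwise, and $c,C$ denote positive constants. Standard facts on Gaussian measures are taken from [13]. One of them is the shift inequality
$$\mathrm P(\sup|X-k|\le\varepsilon)\ge e^{-\|k\|^2/2}\,\mathrm P(\sup|X|\le\varepsilon),\qquad k\in\mathbb H. \tag{2.1}$$

We assume throughout:

**(D)** $\mathcal R$ is injective on finite signed measures on $\mathbb T_1$. Equivalently, $\mathbb H$ is uniformly dense in the space of continuous functions vanishing on $\mathbb T_0$.

**(G)** $f\in\mathbb H$, and there is a finite non-negative measure $\gamma\ne0$ on $\mathbb T_1$ such that $\tilde f:=\mathcal R\gamma\ge f$ and $\langle\tilde f-f,\gamma\rangle=0$.

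These are conditions (D) and (G1)–(G3) of [9], with $\gamma=0$ excluded. We call $u$ *admissible* if it is bounded, lower semicontinuous and positive on $\mathbb T_0$. The first equality in (1.1) defines $\Delta$, and $\Delta(y;u)=o(y)$ for admissible $u$ by [9, Section 2.2].

Put $g=u+y(\tilde f-f)$. Then $g\ge u$ and $\langle g,\gamma\rangle=\langle u,\gamma\rangle$. The Cameron–Martin theorem gives
$$e^{-\Delta(y;u)}=\mathrm E\big[\mathbf 1_{X\le g}\,e^{-y\langle g-X,\gamma\rangle}\big]. \tag{2.2}$$

### 2.1. Bounds for the remainder

Define
$$K(y;u)=\min_{h\in\mathbb H,\ h\le g}I_y(h),\qquad I_y(h)=\tfrac12\|h\|^2+y\langle g-h,\gamma\rangle .$$
The substitution $k=h-y\tilde f$ shows that $K$ is the remainder of the rate function:
$$\min_{k+yf\le u}\tfrac12\|k\|^2=\frac{y^2}2\|\tilde f\|^2-y\langle u,\gamma\rangle+K(y;u). \tag{2.3}$$
The small ball scale is
$$S(y)=\inf_{0<\varepsilon\le1}\big\{y\varepsilon-\log\mathrm P(\sup|X|\le\varepsilon)\big\},$$
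and $S(y)\to\infty$. The next lemma uses standard arguments, cf. [10] and [8, Proposition 3.3].

**Lemma 2.1.** *For admissible $u$ there is $C$ such that, for $y\ge1$,*
$$K(y;u)\le\Delta(y;u)\le K(y;u)+CS(y).$$
*In particular, $K(y;u)=o(y)$.*

*Proof.* Let $r\ge0$ be such that $r^2/2$ is smaller than the left-hand side of (2.3). The ball of radius $r$ in $\mathbb H$ is compact in $C(\mathbb T)$ and is disjoint from the closed convex set $\{x:x+yf\le u\}$. By the Hahn–Banach theorem there is a measure $\mu$ with $\langle x,\mu\rangle>r\|\mathcal R\mu\|$ on this set. Hence $P_{yf,u}\le e^{-r^2/2}$, which gives the lower bound.

Since $u$ is an increasing limit of continuous functions and $\mathbb T_0$ is compact, there are $c\in(0,1]$ and a continuous $u_1\le u$ with $u_1\ge2c$ on $\mathbb T_0$. Approximating $\min(u_1-2c,0)$ by means of (D), we find $h_0\in\mathbb H$ with $h_0\le u-c$.

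Let $h$ attain $K(y;u)$ and let $\varepsilon\le c$. Then $h_1=(1-\varepsilon/c)h+(\varepsilon/c)h_0\le g-\varepsilon$. By convexity $I_y(h_1)\le K(y;u)+Cy\varepsilon$. Inequality (2.1) with $k=h_1-y\tilde f$ yields
$$\Delta(y;u)\le K(y;u)+Cy\varepsilon-\log\mathrm P(\sup|X|\le\varepsilon).$$
After enlarging $C$, the case $\varepsilon=c$ implies the same bound for $c<\varepsilon\le1$. ∎

**Theorem 2.2.** *Suppose that $\mathbb T$ has no isolated points. For every function $\psi(y)=o(y)$ there is a continuous $u\colon\mathbb T\to[1,2]$ such that $\Delta(y;u)\ge\psi(y)$ for all large $y$.*

*Proof.* For a finite measure $\mu\ge0$ on $\mathbb T$, the non-crossing event implies $\langle X,\mu\rangle\le\langle u-yf,\mu\rangle$. The exponential Chebyshev inequality therefore gives
$$\Delta(y;u)\ge y\langle u,\gamma-\mu\rangle-y^2d(\mu),\qquad d(\mu)=\tfrac12\|\mathcal R\mu\|^2-\langle f,\mu\rangle+\tfrac12\|\tilde f\|^2.$$
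The functional $d$ is weakly continuous, and $d(\gamma)=0$ by (G).

There is a closed nowhere dense set $\Lambda$ with $m:=\gamma(\Lambda)>0$. Indeed, one can take an atom of $\gamma$ or, if there is none, remove sufficiently small open balls around the points of a dense sequence.

Choose $y_n\uparrow\infty$ such that $\psi(y)\le2^{-n-1}my$ for $y\ge y_n$. As $\mathbb T\setminus\Lambda$ is dense, it carries a finitely supported measure $\nu_n\ge0$ of mass $m$ such that $\mu_n=\gamma|_{\mathbb T\setminus\Lambda}+\nu_n$ satisfies $d(\mu_n)\le2^{-n-1}m/y_{n+1}$. Let $\chi_n\colon\mathbb T\to[0,1]$ be continuous, equal to $0$ on $\Lambda$ and to $1$ on the support of $\nu_n$. Set $u=2-\sum_{n\ge1}2^{-n}\chi_n$. Then $\langle u,\gamma-\mu_n\rangle\ge2^{-n}m$. Hence $\Delta(y;u)\ge2^{-n-1}my\ge\psi(y)$ for $y\in[y_n,y_{n+1}]$. ∎

### 2.2. Possible asymptotics

In this subsection $f=\tilde f=\mathcal R\gamma$, so that $g=u$. We need two more assumptions. The first is the contraction property of Dirichlet forms.

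**(M)** If $h\in\mathbb H$ and $\Phi\colon\mathbb R\to\mathbb R$ is 1-Lipschitz with $\Phi(0)=0$, then $\Phi\circ h\in\mathbb H$ and $\|\Phi\circ h\|\le\|h\|$.

For $s\ge0$, the choice $\Phi(x)=x\wedge s-(x-s)^+$ gives $(h\wedge s,(h-s)^+)\ge0$. Therefore
$$\|(h-s)^+\|^2\le\big(h,(h-s)^+\big). \tag{2.4}$$

**(N)** There are closed sets $\Gamma_1\subset\Gamma_2\subset\cdots$ with the following property. If $\tau_n$ is the orthogonal projection of $f$ onto $\{h\in\mathbb H:h=0\text{ on }\Gamma_n\}$ and $v_n=\|\tau_n\|^2$, then
$$0<v_n\to0,\qquad v_{n+1}/v_n\to1,\qquad\sup\tau_n=O(v_n).$$

Note that $\mathcal C$ consists precisely of the functions
$$\psi(y)=\int_0^\infty\min(y,z)V(z)\,dz, \tag{2.5}$$
where $V=-\psi''$ is non-negative, non-increasing and integrable.

**Theorem 2.3.** *Let (M) hold, $f=\mathcal R\gamma$, and $\psi(y)/\big(S(y)+K(y;1)\big)\to\infty$.*

*1. If $\Delta(y;u)\sim\psi(y)$ for an admissible $u$, then $\psi$ is equivalent to a function in $\mathcal C$.*

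*2. If (N) holds and $\psi$ is equivalent to a function in $\mathcal C$, then $\Delta(y;u)\sim\psi(y)$ for some continuous $u\ge1$.*

*Proof.* 1. Write $K(y)=K(y;u)$. By Lemma 2.1, $K\sim\psi$, so it suffices to show that $K-K(0)\in\mathcal C$. The minimizer $h_y$ is the metric projection of $yf$ onto $\{h\in\mathbb H:h\le u\}$. It is continuous in $y$, and within this set it is characterized by
$$(h_y-yf,\,h-h_y)\ge0\quad\text{for all }h\in\mathbb H,\ h\le u. \tag{2.6}$$
Being a minimum of affine functions with a continuous minimizer, $K$ is concave and continuously differentiable, with $K'(y)=\langle u-h_y,\gamma\rangle\ge0$. Since $K=o(y)$, we have $K'\to0$.

Let $y=(y_1+y_2)/2$, $\bar h=(h_{y_1}+h_{y_2})/2$ and $k=(\bar h-h_y)^+$. Applying (2.6) at $y_i$ with $h=h_{y_i}-k$ and averaging, we get $(\bar h-yf,k)\le0$. Applying it at $y$ with $h=h_y+k=\max(h_y,\bar h)$, we get $(h_y-yf,k)\ge0$. By (2.4),
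$$\|k\|^2\le(\bar h-h_y,k)\le0.$$
Thus $h_y(t)$ is concave in $y$ for every $t$, and $K'$ is convex.

2. The function $\tau_n$ minimizes $\frac12\|h\|^2-\langle h,\gamma\rangle$ among $h$ vanishing on $\Gamma_n$. Replacing $h$ by $h^+$ does not increase this functional. Hence $\tau_n\ge0$, and $\tau_n$ is also the minimizer among all $h$ that are non-positive on $\Gamma_n$. Consequently,
$$(f-\tau_n,k)\ge0\quad\text{whenever }k\in\mathbb H\text{ and }k\ge0\text{ on }\Gamma_n. \tag{2.7}$$

We may assume that $\psi$ has the form (2.5). Since $\psi\to\infty$, the function $V$ is strictly positive. Let $n(z)=\min\{n:v_n\le V(z)\}$. This index is non-decreasing in $z$, and $v_{n(z)}\sim V(z)$ as $z\to\infty$ by (N). Define
$$u_0=\int_0^\infty\tau_{n(z)}\,dz,\qquad h_y=\int_0^y\tau_{n(z)}\,dz. \tag{2.8}$$
(This is the Baiocchi transform known from the Hele-Shaw problem [4], used here to build an obstacle from prescribed contact sets.) By (N) the first integral converges uniformly, so $u_0$ is continuous and non-negative.

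We have $h_y\le u_0$, with equality on $\Gamma_{n(y)}$. So if $h\le u_0$, then $h_y-h\ge0$ on $\Gamma_{n(z)}$ for every $z\le y$, and (2.7) gives
$$(h_y-yf,h-h_y)=\int_0^y(f-\tau_{n(z)},\,h_y-h)\,dz\ge0.$$
Hence $h_y$ attains $K(y;u_0)$. Since $(\tau_n,\tau_m)=v_{\max(n,m)}$ and $\langle\tau_n,\gamma\rangle=v_n$, we obtain
$$K(y;u_0)=\int_0^yz\,v_{n(z)}\,dz+y\int_y^\infty v_{n(z)}\,dz\sim\psi(y). \tag{2.9}$$

Finally, take $u=1+u_0$. Then
$$\sqrt{K(y;u_0)}\le\sqrt{K(y;1+u_0)}\le\sqrt{K(y;u_0)}+\sqrt{K(y;1)}. \tag{2.10}$$
For the first inequality, if $h\le1+u_0$, then $k=(h-1)^+$ satisfies $\|k\|\le\|h\|$ and $0\le u_0-k\le1+u_0-h$. For the second, add the two minimizers. Thus $K(y;u)\sim\psi(y)$, and Lemma 2.1 completes the proof. ∎

**Remark 2.4.** For $f=\tilde f$, formula (2.2) shows that $\Delta$ is concave and non-decreasing. Part 1 is a stronger restriction. Let $\psi$ be the polygonal interpolation of $y^p$, $0<p<1$, at the points $2^n$. It is concave and increasing. If $\psi\sim\psi_0\in\mathcal C$, then the concave functions $2^{-np}\psi_0(2^ny)$ converge to $\psi(y)$ for $y>1$, and their derivatives converge away from the nodes. This is impossible, because these derivatives are convex while $\psi'$ has jumps.

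### 2.3. Boundaries vanishing on the zero set

In [9], (1.1) is proved under the following condition (U): there are continuous $u_n$, increasing to $u$ on $\mathbb T_1$, with $\mathrm P(u_n\le X\le u)>0$. In the remark after this condition, the authors conjecture that it holds whenever $u\ge0$ on $\mathbb T_0$ and $P_{0,u}>0$. In that generality both (U) and the expansion can fail.

**Proposition 2.5.** *Let $X_t=t(\xi+B^0_t)$, $t\in[0,1]$, where $\xi$ is standard normal and $B^0$ is an independent Brownian bridge. Let $f(t)=t$ and $u(t)=t^2$. Then (D) and (G) hold and $P_{0,u}>0$. However, (U) fails and $\Delta(y;u)=y+2\log y+O(1)$.*

*Proof.* Let $\mu$ be a finite signed measure on $(0,1]$ with $\langle X,\mu\rangle=0$ a.s. By independence, $\int tB^0_t\,\mu(dt)=0$ and $\int t\,\mu(dt)=0$. The first identity gives $\mu=0$ on $(0,1)$, and then the second gives $\mu=0$. So (D) holds. Further, $f=\mathcal R\delta_1$, so (G) holds with $\|f\|=\langle u,\gamma\rangle=1$.

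The non-crossing event is $\{\forall t\in[0,1]\ B^0_t\le t-\xi-y\}$. The classical formula for a bridge below a line gives
$$P_{yf,u}=\int_0^\infty\big(1-e^{-2x(1+x)}\big)\frac{e^{-(x+y)^2/2}}{\sqrt{2\pi}}\,dx\sim\frac{2e^{-y^2/2}}{\sqrt{2\pi}\,y^2}.$$
This proves that $P_{0,u}>0$ and gives the formula for $\Delta$. Finally, $X\le u$ forces $X_1=\xi\le0$, whereas $u(1)=1$. Hence (U) fails. ∎

## 3. Applications

From now on $\mathbb T=[0,1]$. Most statements use the following assumption on the drift.

**(F)** $f=\mathcal R\gamma$ with $\gamma(dt)=\rho(t)\,dt+\gamma_1\delta_1(dt)$, where $\gamma_1\ge0$ and $\rho$ is continuous and strictly positive on $[0,1]$.

For the Wiener process, (F) means that $f\in C^2[0,1]$, $f(0)=0$, $\rho=-f''>0$ and $\gamma_1=f'(1)\ge0$.

### 3.1. Fractional Brownian motion

Let $X$ be a fractional Brownian motion with $H\in(0,1/2]$. By the spectral representation, the RKHS of the process on $\mathbb R$ consists of the continuous $h$ with $h(0)=0$ and finite squared norm
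$$c_H\iint\frac{(h(t)-h(s))^2}{|t-s|^{2+2H}}\,dt\,ds\quad(H<1/2),\qquad\int h'(t)^2dt\quad(H=1/2).$$
The space $\mathbb H$ consists of the restrictions to $[0,1]$, normed by the least norm of an extension. Hence (D) and (M) hold. For $0<r\le t$, the tent $(1-|\cdot-t|/r)^+$ and the ramp $\min(|\cdot|/r,1)$ have squared norm at most $Cr^{-2H}$. We also use the fact that $-\log\mathrm P(\|X\|_{L^p}\le\varepsilon)$ has exact order $\varepsilon^{-1/H}$ as $\varepsilon\to0$, for $p=1$ and $p=\infty$ [12, 14].

**Theorem 3.1.** *Let $0<H\le1/2$ and let (F) hold.*

*1. Every admissible $u$ satisfies $\Delta(y;u)\ge cy^{1/(1+H)}$ for large $y$.*

*2. Let $\psi(y)y^{-1/(1+H)}\to\infty$. Then $\Delta(y;u)\sim\psi(y)$ for some admissible $u$ if and only if $\psi$ is equivalent to a function in $\mathcal C$. In that case $u$ can be chosen continuous.*

*Proof.* 1. As in [3], we use small deviations in $L^1$. By (2.2) and Anderson's inequality,
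$$e^{-\Delta(y;u)}\le\mathrm E\,e^{-cy\|u-X\|_{L^1}}\le\mathrm P(\|X\|_{L^1}\le\varepsilon)+e^{-cy\varepsilon}.$$
Take $\varepsilon=y^{-H/(1+H)}$.

2. We have $S(y)=O(y^{1/(1+H)})$, and the ramp with $r=y^{-1/2}$ gives $K(y;1)=O(y^{1/2})$. By Theorem 2.3 it remains to verify (N). Let $\Gamma_n$ consist of the first $n+1$ terms of $0,1,\frac12,\frac14,\frac34,\frac18,\ldots$ Choose $r=2^{-j}$ such that
$$r\mathbb Z\cap[0,1]\subset\Gamma_n\subset\Gamma_{n+1}\subset\tfrac r2\mathbb Z .$$

Let $k$ be the sum of the $2/r$ tents of height one over the cells of the finer grid. By (2.4) with $s=0$, distinct tents have non-positive inner products, so $\|k\|^2\le Cr^{-1-2H}$. As $k$ vanishes on $\Gamma_n$, we have $(\tau_n,k)=\langle k,\gamma\rangle\ge\frac12\min\rho$. Hence $v_n\ge cr^{1+2H}$.

Next let $\nu$ be Lebesgue measure minus the trapezoidal rule on the coarser grid, and let $\sigma=\mathcal R\nu$. Then
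$$\sigma(t)=\tfrac12\int\big(s^{2H}-|t-s|^{2H}\big)\nu(ds).$$
In the quadrature error for $|t-\cdot|^{2H}$, the cells within distance $r$ of $t$ contribute $O(r^{1+2H})$. A cell at distance at least $ir$, $i\ge1$, contributes at most $C(1-2H)r^3(ir)^{2H-2}$. Summing, we get $\sup|\sigma|\le Cr^{1+2H}$.

Put $\bar\rho=\max\rho$. The function $k_1=(\tau_n-\bar\rho\sigma-\bar\rho\sup|\sigma|)^+$ vanishes on $\Gamma_n$, so (2.4) gives
$$\|k_1\|^2\le(\tau_n-\bar\rho\sigma,k_1)=\int_0^1k_1(\rho-\bar\rho)\,dt\le0.$$
Thus $\sup\tau_n\le Cr^{1+2H}=O(v_n)$, and $v_n=\langle\tau_n,\gamma\rangle\to0$.

Finally, let $t$ be the new point of $\Gamma_{n+1}$ and let $k_2$ be the tent at $t$ of half-width $r/2$. The function $\tau_n-\tau_n(t)k_2$ vanishes on $\Gamma_{n+1}$, and $\tau_{n+1}$ is the closest such function to $\tau_n$. Therefore
$$v_n-v_{n+1}=\|\tau_n-\tau_{n+1}\|^2\le\tau_n(t)^2\|k_2\|^2\le Cr^{2+2H}\le Crv_n .$$
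This proves (N). ∎

### 3.2. Wiener process

Let $X=W$. Now $\tilde f$ is the least non-decreasing concave majorant of $f$, and $\gamma([t,1])$ is its left derivative at $t$ [9, Section 3.1]. Condition (G) means that $f\in\mathbb H$ and $0<\sup_{t>0}f(t)/t<\infty$. Let $\rho$ be the density of the absolutely continuous part of $\gamma$, and put $J=\int_0^1\rho^{2/3}dt$.

For a function $U\ge0$ on $[0,\infty)$ define
$$e(U)=\inf\Big\{\int_0^\infty\big(\tfrac12\varphi'^2+U\varphi^2\big)dz:\ \varphi(0)=0,\ \int_0^\infty\varphi^2dz=1\Big\}.$$
For $U(z)=z$ the minimizer is, up to sign, $\phi(z)=c\operatorname{Ai}(2^{1/3}z+a_1)$, which is positive on $(0,\infty)$. Scaling gives
$$e(\lambda z)=\kappa\lambda^{2/3},\qquad\tfrac12\int\phi'^2=\frac\kappa3,\qquad\int z\phi^2=\frac{2\kappa}3 .$$

We shall use the following change of scale twice. Given a positive $q\in C^1[0,1]$, put $a=y^{-1/3}q$ and $\theta(t)=\int_0^ta^{-2}$. For $s\ge0$ and a continuous function $x$, define $\mathcal T_sx$ by
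$$a(t)x(s+\theta(t))=a(0)x(s)+\mathcal T_sx(t)+\int_0^ta'(r)x(s+\theta(r))\,dr. \tag{3.1}$$
In other words, $\mathcal T_sx(t)=\int_0^ta(r)\,dx(s+\theta(r))$. Since $a^2\theta'=1$, the linear map $\mathcal T_s$ takes an $(\mathcal F_r)$-Wiener process to an $(\mathcal F_{s+\theta(t)})$-Wiener process. It takes $\int_0^\cdot b$ to $\int_0^\cdot a(r)^{-1}b(s+\theta(r))\,dr$.

The next theorem does not require (F).

**Theorem 3.2.** *Let $X=W$, let (G) hold, and let $u$ be admissible.*

*1. As $y\to+\infty$,*
$$\kappa Jy^{2/3}-o(y^{2/3})\le\Delta(y;u)\le K(y;u)+\kappa Jy^{2/3}+o(y^{2/3}).$$

*2. The three-term expansion*
$$\log P_{yf,u}=-\frac{y^2}2\|\tilde f\|^2+y\langle u,\gamma\rangle-\kappa Jy^{2/3}+o(y^{2/3}) \tag{3.2}$$
*holds if and only if $K(y;u)=o(y^{2/3})$.*

*Proof.* By (2.2) and Lemma A.1,
$$\Delta(y;u)=\min\,\mathrm E\Big[\frac12\int_0^1b_t^2\,dt+y\langle g-Y,\gamma\rangle\Big], \tag{3.3}$$
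where the minimum is over processes $Y=W+\int_0^\cdot b$ with $Y\le g$ a.s.

*Step 1: the upper bound.* Let $\xi$ be the stationary Ferrari–Spohn diffusion [5]. It is positive, has marginal density $\phi^2$, and solves $d\xi=dW+(\phi'/\phi)(\xi)\,dr$. Let $h$ attain $K(y;u)$ and put
$$Z_t=a(t)\xi_{\theta(t)},\qquad Y_t=h(t)-Z_t+Z_0(1-yt)^+ .$$
By (3.1), $Y$ is a Wiener process plus $\int_0^\cdot(h'-d)$, where
$$d_t=a(t)^{-1}(\phi'/\phi)(\xi_{\theta(t)})+a'(t)\xi_{\theta(t)}+yZ_0\mathbf 1_{t<1/y}.$$
The first term has mean zero. The other two have norm $O(y^{1/6})$ in $L^2(dt\times\mathrm P)$. Moreover, $\|h\|=o(y^{1/2})$ by Lemma 2.1. Expanding the square, we find
$$\mathrm E\Big[\frac12\int_0^1(h'-d)^2+y\langle g-h+Z,\gamma\rangle\Big]=K(y;u)+\frac\kappa3y^{2/3}\Big(\int_0^1q^{-2}+2\langle q,\gamma\rangle\Big)+o(y^{2/3}). \tag{3.4}$$

For $t\ge1/y$ we have $Y_t\le g(t)$. On $[0,1/y]$, for large $y$, we have $g\ge u(0)/2$ and $h\le\|h\|y^{-1/2}\le u(0)/4$. So $Y\le g$ on the event $\{Z_0\le u(0)/4\}$. This event is $\mathcal F_0$-measurable and has probability $1-O(1/y)$. Conditioning on it preserves the Wiener process and multiplies the non-negative expectation (3.4) by at most $1+O(1/y)$. Since $g-Y\le g-h+Z$, formula (3.3) and Lemma A.3 give the upper bound.

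*Step 2: the lower bound.* Let $Y$ attain the minimum in (3.3). Put $\ell=y^{-2/3}$ and
$$m(t)=\mathrm EY_t,\qquad\bar Y=Y-m,\qquad\bar b=b-\mathrm Eb,\qquad\mathcal E=\frac12\mathrm E\int_0^1\bar b_t^2\,dt .$$
The rescaled distance to the boundary and its mean are
$$\zeta_t=\ell^{-1/2}(g(t)-Y_t)\ge0,\qquad w(t)=\mathrm E\zeta_t .$$
Thus $\zeta=w-\ell^{-1/2}\bar Y$ and $g=m+\ell^{1/2}w$, and
$$\ell\,\Delta(y;u)=\tfrac\ell2\|m\|^2+\ell\mathcal E+\langle w,\gamma\rangle. \tag{3.5}$$

Consider potentials $U_t(z)=\lambda(t)z+\chi(t)\mathbf 1_{z<\varepsilon}$ with Borel coefficients $0\le\lambda\le2\rho$ and $0\le\chi\le\mathbf 1_{\lambda>0}$. The coefficients may depend on $y$. Since $\mathcal E=o(y)$ and $e(U_t)\le\kappa(2\rho(t))^{2/3}+1$, Lemma A.2 gives, uniformly over such potentials,
$$\ell\mathcal E+\int_0^1\mathrm EU_t(\zeta_t)\,dt\ge\int_0^1e(U_t)\,dt-o(1). \tag{3.6}$$
For $U_t(z)=\rho(t)z$ this reads $\ell\mathcal E+\int\rho w\ge\kappa J-o(1)$. Together with (3.5), it completes the proof of part 1. The "if" in part 2 follows.

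*Step 3: consequences of equality.* Assume (3.2). If $J=0$, then $K\le\Delta=o(y^{2/3})$, so let $J>0$. By (3.5) and Step 2,
$$\ell\|m\|^2\to0,\qquad\langle w,\gamma\rangle-\int\rho w\to0,\qquad\ell\mathcal E+\int\rho w\to\kappa J .$$
Subtracting the last relation from (3.6), we get
$$\int_0^1\mathrm E\big[U_t(\zeta_t)-\rho(t)\zeta_t\big]dt\ge\int_0^1\big[e(U_t)-\kappa\rho(t)^{2/3}\big]dt-o(1). \tag{3.7}$$
Put $w_*=\frac23\kappa\rho^{-1/3}$ on $\{\rho>0\}$. We apply (3.7) to three potentials.

First take $U_t(z)=(1-s)\rho(t)z$. Letting $y\to\infty$ and then $s\downarrow0$, we obtain
$$\limsup_{y\to\infty}\,\langle w,\gamma\rangle\le\tfrac23\kappa J=\int_{\{\rho>0\}}\rho w_* . \tag{3.8}$$

Now fix $\varepsilon>0$ and a compact set $\Lambda\subset\{\rho>0\}\cap(0,1)$ such that the restriction of $\rho$ to $\Lambda$ is continuous. Let $\Lambda_1=\{t\in\Lambda:w(t)<w_*(t)-\varepsilon\}$ and take $U_t(z)=(1+s\mathbf 1_{\Lambda_1}(t))\rho(t)z$. As $(1+s)^{2/3}-1\ge\frac23(s-s^2)$, inequality (3.7) gives $\int_{\Lambda_1}\rho\,(\varepsilon-sw_*)\le o(1)$. Choosing $s$ small, we see that the Lebesgue measure $|\Lambda_1|$ tends to zero.

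The difference $e(\lambda z+\mathbf 1_{z<\varepsilon})-e(\lambda z)$ is continuous in $\lambda>0$, since both terms are concave. It is positive, because the first infimum is attained and the minimizer for the second has no zeros on $(0,\infty)$. So it is at least some $2p>0$ for $\lambda\in\rho(\Lambda)$. Let $\Lambda_2=\{t\in\Lambda:\mathrm P(\zeta_t<\varepsilon)<p\}$ and take $U_t(z)=\rho(t)z+\mathbf 1_{\Lambda_2}(t)\mathbf 1_{z<\varepsilon}$. Then (3.7) gives $p|\Lambda_2|\ge2p|\Lambda_2|-o(1)$, so $|\Lambda_2|\to0$.

Put $\Lambda'=\Lambda\setminus(\Lambda_1\cup\Lambda_2)$.

*Step 4: from most points to whole intervals.* A lower bound for $w$ in measure is not enough, because a thin downward spike of $w$ would obstruct a minorant of small norm. We now show that most short intervals contain no such spike.

Fix $M,N\ge1$ and $\delta\in(0,1)$ with $2\delta(1+N)<p\varepsilon^2$. For $t\in\Lambda$ and large $y$, the interval $O_t=[t-2M\ell,t+2M\ell]$ lies in $[0,1]$. Call $t$ *regular* if
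$$\mathrm E\int_{O_t}\bar b^2\le N\qquad\text{and}\qquad|O_t\setminus\Lambda'|<\delta\ell .$$
By Fubini's theorem and Markov's inequality, the first condition fails on a set of measure at most $8M\ell\mathcal E/N\le8M(\kappa J+1)/N$. The second fails on a set of measure $o(1)$, because the Lebesgue density theorem gives
$$\int_\Lambda|O_t\setminus\Lambda'|\,dt\le\int_\Lambda|O_t\setminus\Lambda|\,dt+4M\ell\,|\Lambda\setminus\Lambda'|=o(\ell).$$

Let $t$ be regular and $|t'-t|\le M\ell$. There is $t''\in\Lambda'$ with $|t''-t'|\le\delta\ell$. The variable $\eta=\ell^{-1/2}(\bar Y_{t''}-\bar Y_{t'})$ satisfies $\mathrm E\eta^2\le2\delta(1+N)$, so $\mathrm P(|\eta|>\varepsilon)<p$. Hence with positive probability both $|\eta|\le\varepsilon$ and $\zeta_{t''}<\varepsilon$. On that event
$$w(t')-w(t'')=\zeta_{t'}-\zeta_{t''}-\eta\ge-2\varepsilon,$$
and the left-hand side is not random. Since $w(t'')\ge w_*(t'')-\varepsilon$ and $w_*$ is uniformly continuous on $\Lambda$, we conclude that for large $y$
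$$w(t')\ge w_*(t)-4\varepsilon\quad\text{for every regular $t$ and every $t'$ with }|t'-t|\le M\ell. \tag{3.9}$$

*Step 5: a deterministic minorant.* Let $\bar w=\max_\Lambda w_*$ and
$$k(t)=\min\Big\{\frac{\bar w\,t}{M\ell},\ \inf_{t'\in[0,1]}\Big(w(t')+\frac{\bar w\,|t-t'|}{M\ell}\Big)\Big\}.$$
Then $k(0)=0$, $0\le k\le w$ and $\|k\|\le\bar w/(M\ell)$. By (3.9), $k\ge w_*-4\varepsilon$ at regular points. The function $m+\ell^{1/2}k$ lies below $g$, so
$$\ell K(y;u)\le\ell\|m\|^2+\ell^2\|k\|^2+\langle w-k,\gamma\rangle .$$
Using (3.8), we arrive at
$$\limsup_{y\to\infty}\ell K(y;u)\le\frac{\bar w^2}{M^2}+\int_{\{\rho>0\}\setminus\Lambda}\rho w_*+4\varepsilon\int_0^1\rho+\frac{8M(\kappa J+1)}N\max_\Lambda\rho w_* .$$
Let $N\to\infty$, then $M\to\infty$ and $\varepsilon\to0$. By Lusin's theorem the remaining integral can be made arbitrarily small. Hence $K(y;u)=o(y^{2/3})$. ∎

**Corollary 3.3.** *Let $X=W$ and let (F) hold. For $0<\alpha\le1/2$ put $p=(2-2\alpha)/(2-\alpha)$.*

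*1. If $u(0)>0$ and $u$ has modulus of continuity $\omega(r)=o(\sqrt r)$, then (3.2) holds.*

*2. If $u(0)>0$ and $u$ is $\alpha$-Hölder, then $\Delta(y;u)=O(y^p)$.*

*3. There is an $\alpha$-Hölder $u_0\ge0$ such that $\Delta(y;1+\varepsilon u_0)$ has exact order $y^p$ for every $\varepsilon>0$. If $\alpha=1/2$, then (3.2) fails for each of these boundaries.*

*Proof.* Let $u_r$ be the polygonal interpolation of $u$ with a small step $r$, lowered by $\omega(r)$. The test function $h(t)=\min(u_r(t),\,t\sqrt y\max u)$ gives
$$K(y;u)\le C\big(\omega(r)^2r^{-2}+y\,\omega(r)+\sqrt y\big).$$
Take $r$ of order $y^{-2/3}$ for part 1, and of order $y^{-1/(2-\alpha)}$ for part 2. Then apply Theorem 3.2.

For part 3, use (2.8) with $V(z)=(1+z)^{p-2}$ and the dyadic sets $\Gamma_n$. Here $\tau_n$ is $f$ minus its polygonal interpolation on $\Gamma_n$. Hence $\tau_{n(z)}\le CV(z)$, and $\tau_{n(z)}$ has Lipschitz constant at most $C\sqrt{V(z)}$. The modulus of continuity of $u_0$ is therefore at most
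$$C\int_0^\infty\min\big(V(z),r\sqrt{V(z)}\big)dz\le Cr^{(2-2p)/(2-p)}=Cr^\alpha .$$
As in (2.10), $K(y;1+\varepsilon u_0)\ge K(y;\varepsilon u_0)=\varepsilon^2K(y/\varepsilon;u_0)$. By (2.9) this has exact order $y^p$. Lemma 2.1, part 2 and Theorem 3.2 finish the proof. ∎

### 3.3. Wiener process with a Brownian boundary

We now take as boundary a fixed path of another Wiener process $B$. The symbols $\mathbf P,\mathbf E$ refer to the law of $B$, while $\mathrm P,\mathrm E$ are computed with $B$ frozen. Mallein and Miłoś [16] studied persistence above such a wall without a drift. We borrow from them the use of subadditivity and log-concavity.

**Theorem 3.4.** *There is a finite even convex function $\beta\mapsto\kappa_\beta$ on $\mathbb R$ with the following property. If $X=W$, (F) holds, $x_0>0$ and $\beta\in\mathbb R$, then*
$$\Delta(y;x_0+\beta B)\sim\kappa_\beta Jy^{2/3},\qquad y\to+\infty,\quad\mathbf P\text{-a.s.}$$
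*Moreover, $\kappa_0=\kappa$ and $\kappa_\beta\ge\kappa(1+\beta^2)^{1/3}$.*

*Proof.* *Step 1: the constant.* For $I=[s,t]$ and $\lambda>0$, let $Z^x_r=x+\beta(B_r-B_s)-(W_r-W_s)$ and
$$L_\lambda(I)=-\log\sup_{x\ge0}\mathrm E\Big[\mathbf 1_{Z^x\ge0\text{ on }I}\exp\Big\{-\lambda\int_IZ^x_r\,dr\Big\}\Big]\ge0 .$$
The expectation multiplied by $e^{\lambda|I|x}$ is non-decreasing in $x$, so rational $x$ suffice and $L_\lambda(I)$ is measurable. By the Markov property, $L_\lambda$ is superadditive over adjacent intervals. By scaling, $L_\lambda(I)$ has the law of $L_1([0,\lambda^{2/3}|I|])$. Hence we may define
$$\kappa_\beta=\lim_{T\to\infty}T^{-1}\mathbf EL_1([0,T])=\sup_{T>0}T^{-1}\mathbf EL_1([0,T]).$$

To see that it is finite, let $T$ be an integer and let $o_j$ be the oscillation of $\beta B$ on $[j-1,j+1]\cap[0,T]$. Let $k$ be polygonal with $k(j)=\beta B_j-o_j-1$. On $[j,j+1]$ we have
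$$1\le\beta B-k\le1+2o_j+2o_{j+1},\qquad|k'|\le2o_j+2o_{j+1}.$$
Take $x=-k(0)$ and restrict the expectation to $\sup|W-k+k(0)|\le1$. Then (2.1) gives $\mathbf EL_1([0,T])\le C(1+\beta^2)T$.

The integrand defining $L_1$ is log-concave in $(x,\beta,W)$. By Prékopa's theorem (see [2]) its expectation is log-concave in $(x,\beta)$. Therefore $L_1([0,T])$ and $\kappa_\beta$ are convex in $\beta$. Evenness follows from the symmetry of $B$.

*Step 2: lower bound in mean.* Write $\Delta(y)=\Delta(y;x_0+\beta B)$. Split $[0,1]$ into intervals $I_i$ and let $\rho_i=\min_{I_i}\rho$. By (2.2) and the Markov property, $\Delta(y)\ge\sum_iL_{y\rho_i}(I_i)$. Taking expectations and refining the partition, we get
$$\liminf_{y\to\infty}y^{-2/3}\mathbf E\Delta(y)\ge\kappa_\beta J. \tag{3.10}$$

*Step 3: upper bound with positive probability.* Fix $\varepsilon>0$, take $q$ from Lemma A.3, and put $T=y$. Then $\theta(1)=o(T)$. By Markov's inequality, the event
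$$L_1([0,T])\le(\kappa_\beta+\varepsilon)T,\qquad\max_{[0,T]}|B|\le T \tag{3.11}$$
has $\mathbf P$-probability bounded away from zero for large $y$. Fix a path $B$ satisfying (3.11). By Lemma A.1 there are $x\ge0$ and a process $\hat Y=W+\int_0^\cdot b$ on $[0,T]$ such that $\xi=x+\beta B-\hat Y\ge0$ and
$$e_1+e_2\le\kappa_\beta+\varepsilon+\frac1T,\qquad e_1:=\frac1{2T}\mathrm E\int_0^Tb^2,\quad e_2:=\frac1T\mathrm E\int_0^T\xi .$$

The law of $\hat Y$ has a log-concave density with respect to Wiener measure. By the Brascamp–Lieb inequality [2], such a density does not increase variances of linear functionals, so $\operatorname{Var}\xi_r\le T$. The non-negative function $r\mapsto\mathrm E\xi_r$ has average $e_2$ and oscillation at most $2|\beta|T+T\sqrt{2e_1}$. Hence
$$T^{-1}\int_0^T\mathrm E\xi_r^2\,dr=O(y). \tag{3.12}$$

For $s\in[0,T-\theta(1)]$ put $u^s=x_0+\beta\,\mathcal T_sB$ and
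$$Z_t=a(t)\xi_{s+\theta(t)},\qquad Y_t=u^s(t)-Z_t-(x_0-Z_0)(1-t\sqrt y)^+ .$$
By (3.1), $Y=\mathcal T_sW+\int_0^\cdot d$, where
$$d_t=a(t)^{-1}b_{s+\theta(t)}-a'(t)\xi_{s+\theta(t)}+(x_0-Z_0)\sqrt y\,\mathbf 1_{t<y^{-1/2}} .$$
On the $\mathcal F_s$-measurable event $A_s=\{Z_0\le x_0\}$ we have $0\le u^s-Y\le Z+x_0\mathbf 1_{t<y^{-1/2}}$. Conditioning on $A_s$ and using (3.3), we get
$$\mathrm P(A_s)\,\Delta(y;u^s)\le\mathrm E\Big[\frac12\mathbf 1_{A_s}\int_0^1d_t^2\,dt+y\langle Z,\gamma\rangle\Big]+O(\sqrt y).$$

Now average over $s$. By (3.12), the second term of $d$ has averaged squared norm $O(y^{1/3})$. On $A_s$ the third has squared norm $O(y^{1/2})$. So the average of the right-hand side is at most
$$y^{2/3}\Big(e_1\int_0^1q^{-2}+e_2\langle q,\gamma\rangle+o(1)\Big)\le(\lambda_\varepsilon+o(1))\,y^{2/3},\qquad\lambda_\varepsilon:=(\kappa_\beta+\varepsilon)(J+\varepsilon).$$
The average of $1-\mathrm P(A_s)$ is $O(y^{-1/3})$. All these estimates are uniform over paths satisfying (3.11). By Markov's inequality, $\Delta(y;u^s)\le(1+\varepsilon)\lambda_\varepsilon y^{2/3}$ for a fraction of the values $s$ that is bounded away from zero.

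Under $\mathbf P$, each $\mathcal T_sB$ is a Wiener process. Fubini's theorem therefore yields
$$\liminf_{y\to\infty}\mathbf P\big(\Delta(y)\le(1+\varepsilon)\lambda_\varepsilon y^{2/3}\big)>0. \tag{3.13}$$

*Step 4: concentration.* Replacing $Y$ by $Y+k$ in (3.3) shows that
$$\sqrt{\Delta(y;u+k)}\le\sqrt{\Delta(y;u)}+\|k\|/\sqrt2,\qquad k\in\mathbb H,$$
a variant of an inequality from [1]. Let $m_y$ be a median of $\Delta(y)$. The Gaussian isoperimetric inequality gives
$$\mathbf P\big(|\sqrt{\Delta(y)}-\sqrt{m_y}|>|\beta|r\big)\le e^{-r^2},\qquad r>0 .$$
In particular, $\mathbf E\Delta(y)=m_y+O(1+\sqrt{m_y})$. Now (3.10) and (3.13) imply $m_y\sim\kappa_\beta Jy^{2/3}$. The Borel–Cantelli lemma gives the almost sure limit along integers, and monotonicity of $\Delta$ extends it to real $y$.

Corollary 3.3 gives $\kappa_0=\kappa$. With $\sigma=\sqrt{1+\beta^2}$, formula (2.2) shows that $\mathbf Ee^{-\Delta(y)}=e^{-\Delta(\sigma y;\,x_0/\sigma)}$. By Jensen's inequality and Theorem 3.2, $\kappa_\beta\ge\kappa\sigma^{2/3}$. ∎

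We can now prove the classification announced in the Introduction.

**Theorem 3.5.** *Let $X=W$ and let (F) hold. Let $\psi$ be a positive function for which $\lambda=\lim_{y\to\infty}\psi(y)y^{-2/3}$ exists in $[0,\infty]$. Then $\Delta(y;u)\sim\psi(y)$ for some admissible $u$ if and only if (1.2) holds. In that case $u$ can be chosen continuous.*

*Proof.* The case $\lambda=\infty$ is Theorem 3.1 with $H=1/2$. If $\lambda<\infty$, then $\lambda\ge\kappa J$ is necessary by Theorem 3.2. Conversely, by Theorem 3.4 the function $\kappa_\beta$ is continuous and unbounded, with $\kappa_0=\kappa$. Choose $\beta$ with $\kappa_\beta J=\lambda$, and take $u=1+\beta B$ for a typical path $B$. ∎

**Remark 3.6.** Theorem 3.5 does not cover functions for which $\psi(y)y^{-2/3}$ has no limit. We also leave open the classification for drifts with $f\ne\tilde f$, for $H>1/2$, and at the scale $y^{1/(1+H)}$ when $H<1/2$.

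## Appendix A. Auxiliary statements

The first lemma combines the Gibbs variational principle with Föllmer's representation of relative entropy; see [11].

**Lemma A.1.** *Let $\Psi\colon C[0,T]\to[0,\infty]$ be measurable with $\mathrm Ee^{-\Psi(W)}>0$. Then*
$$-\log\mathrm Ee^{-\Psi(W)}=\min\,\mathrm E\Big[\frac12\int_0^Tb_t^2\,dt+\Psi(Y)\Big].$$
*The minimum is over all $Y=W+\int_0^\cdot b$ on arbitrary filtered probability spaces, where $W$ is a Wiener process for the filtration and $b$ is progressively measurable. It is attained by a process whose law has density proportional to $e^{-\Psi}$ with respect to Wiener measure.*

The second lemma rests on the classical $L^2$ estimate for Feynman–Kac propagators. It requires no regularity of $w$.

**Lemma A.2.** *Let $\bar Y=W+\int_0^\cdot\bar b$ on $[0,1]$, with $\mathcal E=\frac12\mathrm E\int_0^1\bar b^2<\infty$. Let $0<\ell<1$, and let $w$ be a Borel function such that $\zeta_t=w(t)-\ell^{-1/2}\bar Y_t\ge0$ a.s. for every $t$. Let $U_t(z)\ge0$ be Borel in $(t,z)$, and suppose that for each $t$ either $U_t\equiv0$ or $U_t(z)\to\infty$ as $z\to\infty$. Then*
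$$\ell\mathcal E+\int_0^1\mathrm EU_t(\zeta_t)\,dt\ge\int_\ell^1e(U_t)\,dt-\ell\Big(1+\sqrt{2\mathcal E}+\log\frac1\ell\Big).$$

*Proof.* Extend $U_t$ by $+\infty$ to the negative half-line, and put
$$Q_N(t,x)=\min\big\{N,\ \ell^{-1}U_t(w(t)-\ell^{-1/2}x)\big\}.$$
Let $e_N(t)$ be the bottom of the spectrum of $-\frac12\partial_x^2+Q_N(t,\cdot)$ in $L^2(\mathbb R)$. By the Feynman–Kac formula, the function
$$F(s,x)=\mathrm E\exp\Big\{-\int_s^1Q_N(t,x+W_t-W_s)\,dt-|x+W_1-W_s|\Big\}$$
is the weak solution of $-\partial_sF=\frac12\partial_x^2F-Q_NF$ with $F(1,x)=e^{-|x|}$. As $Q_N$ is bounded, the energy identity holds for almost every $s$:
$$\frac12\frac d{ds}\|F(s)\|_{L^2}^2=\int\Big(\frac12(\partial_xF)^2+Q_NF^2\Big)dx\ge e_N(s)\|F(s)\|_{L^2}^2 .$$
Hence $\|F(\ell)\|_{L^2}\le\exp\{-\int_\ell^1e_N\}$.

The density of $W_\ell$ has $L^2$ norm at most $\ell^{-1/4}$. Apply Lemma A.1 with $\Psi(x)=\int_\ell^1Q_N(t,x_t)\,dt+|x_1|$, and then the Cauchy–Schwarz inequality:
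$$\mathcal E+\ell^{-1}\int_0^1\mathrm EU_t(\zeta_t)\,dt+\mathrm E|\bar Y_1|\ge-\log\mathrm EF(\ell,W_\ell)\ge\int_\ell^1e_N(t)\,dt-\frac14\log\frac1\ell .$$
Here $\mathrm E|\bar Y_1|\le1+\sqrt{2\mathcal E}$.

By monotone convergence it remains to check that $\lim_Ne_N(t)\ge\ell^{-1}e(U_t)$. This is trivial if $U_t\equiv0$ or if the limit is infinite. Otherwise, normalized almost minimizers for $e_N(t)$ are bounded in $H^1(\mathbb R)$. They are tight in $L^2$, because the extended $U_t$ tends to infinity in both directions. So a subsequence converges in $L^2$. By lower semicontinuity, its limit vanishes for $x>\ell^{1/2}w(t)$ and has energy at most $\lim_Ne_N(t)$ for the untruncated potential. The substitution $z=w(t)-\ell^{-1/2}x$ gives the claim. ∎

**Lemma A.3.** *Let $\gamma\ge0$ be a finite measure on $[0,1]$ whose absolutely continuous part has density $\rho$, and let $J=\int_0^1\rho^{2/3}$. For every $\varepsilon>0$ there is a positive $q\in C^1[0,1]$ with $\int_0^1q^{-2}\le J+\varepsilon$ and $\langle q,\gamma\rangle\le J+\varepsilon$.*

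*Proof.* Let $q_N=1/N$ on a Lebesgue null set carrying the singular part of $\gamma$, and $q_N=\max\{1/N,\min(\rho^{-1/3},N)\}$ elsewhere. Then
$$\int_0^1q_N^{-2}\le J+N^{-2},\qquad\langle q_N,\gamma\rangle\le J+\gamma([0,1])/N.$$
Take $N$ large and approximate $q_N$ in $L^1(dt+\gamma)$ by $C^1$ functions with values in $[1/N,N]$. ∎
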